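# Optimal Tracking of Unlabeled Brownian Particles via Belief Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ Brownian particles in $\mathbb R^d$, $d\ge2$, through a sequence of snapshots. Only the first snapshot is labeled, and the goal is to label the last one. The standard method composes maximum likelihood matchings between consecutive snapshots. Kunisky and Niles-Weed asked which algorithms are effective for this task, and whether an offline algorithm can beat this online one. We answer both questions in the dilute, short-time regime. We determine the limiting Bayes-optimal accuracy, which is the expected largest piece of a fragmentation process, and attain it with a polynomial-time filter. Among trackers whose tracks switch only between nearby particles, iterated matching is optimal online, while an efficient offline tracker is strictly better at every positive rescaled time. The planar formulas are explicit. For uniformly placed particles with $r$ expected encounters each, iterated matching has accuracy $e^{-r/2}$, whereas the best one-to-one labeling has accuracy $e^{-(0.2588\ldots+o(1))r}$.

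## 1 Introduction

Many inference tasks begin with one labeled observation and continue with a long stream of unlabeled ones. Labels are passed from each observation to the next, and small ambiguities accumulate. Multi-target tracking is a basic example. In the model of Kunisky and Niles-Weed [KN22], $n$ indistinguishable Brownian particles are photographed every $\delta$ units of time. *Iterated maximum likelihood* (ML) solves an assignment problem between each pair of consecutive snapshots and composes the solutions.

Iterated ML finds the most likely collection of trajectories, but it need not maximize the number of correct final labels. Open Question 5 of [KN22, Section 1.5] asks for effective algorithms in this model, and continues:

> "Is there an offline algorithm (processing the entire set of snapshots concurrently) that is superior to the kind of online algorithm we propose?"

The algorithms we compare all lose accuracy on the same time scale, so we need exact limits. We obtain them by describing the posterior distribution of a particle's location. When two particles pass close to each other, the probability mass on either trajectory is split between the two. We show that these encounters form a locally tree-like graph. The posterior therefore evolves as a fragmentation process, in which every piece splits independently. Iterated ML follows the larger piece at each split, while the optimal guess is the largest piece at the end.

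A small example shows why hindsight helps. Suppose every encounter is completely ambiguous. Tracks $i$ and $j$ meet once, track $i$ has one earlier encounter, and track $j$ has one later encounter. Each track ends on the correct particle with probability $1/4$. Exchanging their tails at the meeting changes these probabilities to $1/8$ and $1/2$, which have a larger sum. To make this exchange, one must know about the later encounter.

We prove three results for every $d\ge2$.

1. We find the exact limiting accuracy of the optimal estimator. A polynomial-time online filter, allowed to revise its guesses, attains it. A variant is optimal among one-to-one labelings.
2. If a tracker must commit to tracks that switch only between nearby particles, then no online rule improves on iterated ML, even with unlimited memory and sublinear look-ahead.
3. An efficient offline tracker under the same restriction is strictly better.

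Section 2 presents the filter. Section 3 gives the explicit planar results. Section 4 treats higher dimensions and compares online with offline tracking. Section 5 concludes, and all proofs are in the appendices.

### 1.1 Previous Works

Chertkov et al. [CKK+10] formulated particle tracking as inference of a planted matching. Sharp results for independent edge weights appear in [MMX21, DWXY23]. For two geometric snapshots, recovery thresholds and error rates are studied in [KN22, WWXY22, SO24]. Fan, Wee and Yang [FWY26] approximate the two-snapshot posterior in dimension one, and Wee et al. [WYFM26] study multiple views in high dimension. Here the dimension is fixed and the number of snapshots diverges.

Conjecture 1.5 of [KN22] predicts the order of an expected stopping time for iterated ML. Our time scale agrees with that prediction, with an extra logarithm in the plane. Our subject is their separate question about optimal algorithms, for which we know of no earlier exact limit or online–offline separation.

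Propagating a doubly stochastic belief matrix is an established tracking method, due to Shin, Guibas and Zhao [SGZ03]. Deferring association decisions is the principle of multiple hypothesis tracking [Rei79]. We prove that a particular, easily computed belief update is asymptotically optimal.

Several ideas in the proofs come from earlier work:

- First-moment bounds on matching cycles are used in [KN22, DWXY23].
- Tree-like encounter histories are familiar from low-density limits of Brownian particles [LN80, Szn87].
- We use local weak convergence [AS04] and the local approximability of matchings [NO08].
- Fragmentation processes are treated in [Ber06]. The constant $0.3733\ldots$ below also governs the saturation level of random binary search trees [Dev87].

Beyond textbook facts, the only external result we need is Spitzer's theorem [Spi64], stated in Appendix B.

### 1.2 Notations and Definitions

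Fix $d\ge2$ and a bounded, almost everywhere continuous probability density $\varphi$ on $\mathbb R^d$. The model of [KN22] takes $\varphi$ standard Gaussian. Let $x_1,\dots,x_n$ be independent standard Brownian motions with initial density $\varphi$. We observe the labeled points $x_i(0)$ and the unordered sets $\mathcal X_k=\{x_i(k\delta):i\in[n]\}$. Throughout, $X$ has density $\varphi$.

An *estimator* outputs $y_1,\dots,y_n\in\mathcal X_K$. It may be randomized and may use all snapshots, including those after $K$. Its *accuracy* is
$$\frac1n\sum_{i=1}^n\mathbb P\big(y_i=x_i(K\delta)\big).$$
Let $A_n^{\rm opt}$ be the best accuracy, and $A_n^{\rm bij}$ the best accuracy when the $y_i$ must be distinct. Let $\hat\pi_k:\mathcal X_{k-1}\to\mathcal X_k$ be the bijection minimizing $\sum_a|a-\hat\pi_k(a)|^2$. Iterated ML outputs $y_i=\hat\pi_K\circ\dots\circ\hat\pi_1(x_i(0))$ and has accuracy $A_n^{\rm ML}$.

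Define
$$\varepsilon=n\delta^{d/2},\qquad L=\log(1/\varepsilon),\qquad \tau=\begin{cases}\delta L/\varepsilon,&d=2,\\ \delta/\varepsilon,&d\ge3.\end{cases}$$
All limits are taken in the regime
$$n\to\infty,\qquad\varepsilon\to0,\qquad\tau\to0,\qquad K=\lfloor s\tau/\delta\rfloor,\quad s>0\text{ fixed}.\tag{1}$$
The condition $\varepsilon\to0$ says that one step is small compared with the particle spacing. The condition $\tau\to0$ says that the overall density barely changes during the experiment. In the parametrization $\delta=n^{-\xi/d}$ of [KN22], this covers $2<\xi<2d/(d-2)$, and every $\xi>2$ in the plane.

For a matrix, $\|\cdot\|$ is the sum of the absolute values of its entries. The symbols $C_0,\varepsilon_0$ denote positive constants depending only on $d$ and $\sup\varphi$.

**Definition 1.1 (Fragmentation).** Let $\nu$ be a finite measure on $[1/2,1]$. Start with one piece of mass $1$. Each piece, independently and at rate $\nu(dp)$, splits into proportions $p$ and $1-p$. We write $F_\nu(u)$ for the expected largest mass at time $u$.

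## 2 The Proposed Method: Tracking via Softened Assignments

Let $M(i,y)$ be the posterior probability that particle $i$ is at $y\in\mathcal X_K$. Its exact expression involves ratios of permanents. We approximate it by softening each ML assignment on isolated pairs.

Join two points of a snapshot if their distance is at most $R\sqrt\delta$. A connected component with exactly two points is called a *couple*.

**Algorithm 1 (Softened assignment filter).** The parameter is $R\ge1$. Start with the matrix $B$ encoding the initial labels. For $k=1,\dots,K$:

1. Compute $\hat\pi_k$, and let $B_k$ be its permutation matrix.
2. For each couple $\{a,a'\}\subset\mathcal X_{k-1}$, let $b=\hat\pi_k(a)$, $b'=\hat\pi_k(a')$, and
$$q=\big(1+e^{\langle a-a',\,b-b'\rangle/\delta}\big)^{-1}.$$
Set $B_k(a,b)=B_k(a',b')=1-q$ and $B_k(a,b')=B_k(a',b)=q$.
3. Replace $B$ by $BB_k$.

The *free readout* returns a largest entry of each row of $B$. The *bijective readout* returns a maximum-weight assignment for $B$.

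Each step takes $O(n^3)$ arithmetic operations and uses no future snapshot. The next two statements are non-asymptotic.

**Theorem 2.1 (Error propagation).** For $\varepsilon\le\varepsilon_0$, $R\ge1$ and every $K$,
$$\frac1n\mathbb E\|B-M\|\le C_0K\big(\varepsilon^2R^{2d}+\varepsilon e^{-R^2/8}\big).$$

**Corollary 2.2 (Optimality).** Take $R=L$. The free and bijective readouts have accuracy within $C_0K\varepsilon^2L^{2d}$ of $A_n^{\rm opt}$ and $A_n^{\rm bij}$, respectively. This error tends to zero under (1).

## 3 Exact Guarantees in the Plane

In the plane, recurrence makes almost every encounter completely ambiguous, so pieces split in half. Let $u_0\equiv1$ and define
$$u_k'=u_{k-1}^2-u_k,\quad u_k(0)=0\quad(k\ge1),\qquad f(r)=1-\sum_{k\ge1}2^{-k}u_k(r).$$

**Theorem 3.1 (Planar accuracy).** Let $d=2$. Under (1),
$$A_n^{\rm ML}\to\mathbb E\,e^{-2\pi s\varphi(X)},\qquad A_n^{\rm opt}\to\mathbb E\,f\big(4\pi s\varphi(X)\big),$$
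and $A_n^{\rm bij}$ also converges.

For the standard Gaussian, $2\pi\varphi(X)$ is uniform on $[0,1]$. The two limits become
$$\frac{1-e^{-s}}s\qquad\text{and}\qquad\frac1{2s}\int_0^{2s}f(r)\,dr.$$
Numerically, they reach $1/2$ at $s\approx1.59$ and $s\approx2.0$.

Write $A^{\rm ML},A^{\rm bij},A^{\rm opt}$ for the limits. At constant density, iterated ML has a suboptimal decay exponent, and the bijection constraint does not change the optimal one.

**Theorem 3.2 (Decay exponents).** Let $\varphi$ be uniform on the unit square, and put $r=4\pi s$. Let $c_*=0.3733\ldots$ be the root in $(0,1)$ of $c\log(2e/c)=1$, and let $\gamma=c_*\log2\approx0.2588$. Then $A^{\rm ML}=e^{-r/2}$, whereas, as $r\to\infty$,
$$e^{-\gamma r-o(r)}\le A^{\rm bij}\le A^{\rm opt}\le2e^{-\gamma r}.$$

Thus, as the target accuracy tends to zero, Algorithm 1 maintains it about $1.93$ times as long as iterated ML, even with one-to-one output.

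## 4 General Dimension and the Value of Hindsight

For $d\ge3$, an encounter has finitely many close steps and is only partly ambiguous. Under $\mathbb P_z$, let $(Z_k)_{k\in\mathbb Z}$ be a two-sided random walk with $Z_0=z$ and independent $N(0,2I_d)$ increments. Describe an encounter from its time of closest approach, using the measure
$$\Lambda(\cdot)=\int_{\mathbb R^d}\mathbb P_z\big(\,\cdot\,,\ |Z_k|>|Z_0|\text{ for all }k\ne0\big)\,dz.$$
For $\rho\ge1$, put
$$p_\rho=\frac12+\frac12\prod_{k:\,|Z_{k-1}|\le\rho}\left|\tanh\frac{\langle Z_{k-1},Z_k\rangle}2\right|.$$
Let $\nu_\rho$ be the image under $p_\rho$ of $\Lambda$ restricted to $\{|Z_0|\le\rho\}$. For $d=2$, let $\nu_\rho$ instead be a point mass of weight $4\pi$ at $1/2$. In both cases set $\kappa_\rho=\int(1-p)\,\nu_\rho(dp)$.

**Theorem 4.1 (Accuracy in every dimension).** For $d\ge2$, the limits $\kappa=\lim_{\rho\to\infty}\kappa_\rho\in(0,\infty)$ and $F=\lim_{\rho\to\infty}F_{\nu_\rho}$ exist. Under (1),
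$$A_n^{\rm ML}\to\mathbb E\,e^{-\kappa s\varphi(X)},\qquad A_n^{\rm opt}\to\mathbb E\,F\big(s\varphi(X)\big),$$
and $A_n^{\rm bij}$ also converges.

### 4.1 Online versus Offline Tracking

The filter's guess can jump between distant candidates as evidence arrives. Iterated ML instead commits to trajectories. We now compare algorithms of this second kind.

**Definition 4.2 (Local trackers).** A *tracker* outputs sequences $y_i(k)\in\mathcal X_k$ with $y_i(0)=x_i(0)$. Its accuracy is that of $(y_i(K))_i$. It has *delay* $w$ if $y_i(k)$ uses only snapshots up to $k+w$ and independent randomness.

A track *switches* at step $k$ if it occupies different particles at times $k-1$ and $k$. The length of the switch is the distance between those particles at time $k-1$. Put $R_\rho=\rho L$ for $d=2$ and $R_\rho=\rho$ for $d\ge3$. A sequence of trackers is *local* if
$$\lim_{\rho\to\infty}\limsup_{n\to\infty}\ \frac1n\,\mathbb E\,\#\{\text{tracks with a switch longer than }R_\rho\sqrt\delta\}=0.$$

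**Theorem 4.3 (Iterated ML is optimal online).** Under (1), iterated ML is local. Every local tracker with delay $o(K)$ has accuracy at most $A^{\rm ML}+o(1)$.

**Theorem 4.4 (Offline is strictly better).** For every $d\ge2$, $\varphi$ and $s>0$, there are $c>0$ and a polynomial-time offline tracker that is local, is one-to-one at every time, and has accuracy at least $A^{\rm ML}+c-o(1)$ under (1). In particular,
$$A^{\rm ML}<A^{\rm bij}\le A^{\rm opt}.$$

## 5 Conclusions

In regime (1), the question of Kunisky and Niles-Weed has a two-part answer. For local trajectories, offline processing is strictly better, and iterated ML is the best online rule. If guesses may be revised, an online filter attains the offline optimum, which is given by a fragmentation process. Our limit theorems do not cover $d=1$, the dense regime where $\varepsilon$ stays bounded away from zero, or times long enough for the cloud to spread.

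## Appendix A: Proofs of the Theorems and the Corollary

We measure length in units of $\sqrt\delta$ and time in steps. Each $x_i(k)$ is then a standard Gaussian random walk whose density, at every time, is at most $C_0\varepsilon/n$. Write $X_i=\sqrt\delta\,x_i(0)$ for its starting point in the original units. For the analysis, we index all snapshots by the true labels.

The likelihood factors over steps. Given the snapshots, the links at different steps are therefore independent. The posterior weight of a permutation $\pi$ at step $k$ is proportional to $e^{-H_k(\pi)}$, where
$$H_k(\pi)=\tfrac12\sum_i|x_i(k-1)-x_{\pi(i)}(k)|^2.$$
Let $P_k$ be the doubly stochastic matrix of marginals of this law. Then $M=P_1\cdots P_K$, and any estimator has accuracy $n^{-1}\mathbb E\sum_iM(i,y_i)$. Consequently,
$$A_n^{\rm opt}=\mathbb E\max_jM(1,j),\qquad A_n^{\rm bij}=\mathbb E\,W(M),\qquad W(M):=\frac1n\max_\pi\sum_iM(i,\pi(i)).\tag{2}$$

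For a pair $\{i,j\}$, write $Z_k=x_j(k)-x_i(k)$ and $\Delta_k=\langle Z_{k-1},Z_k\rangle$. The transposition $(i\,j)$ has cost $H_k(\mathrm{id})+\Delta_k$. Define three more matrices.

- $\Pi_k$ is the permutation matrix of $\hat\pi_k$.
- $Q_k$ exchanges each couple at time $k-1$ with probability $(1+e^{\Delta_k})^{-1}$ and fixes the other indices.
- $S_k$ exchanges exactly the couples with $\Delta_k<0$.

Their products over $k\le K$ are $\Pi,Q,S$. An index $i$ is *exceptional* for $\pi$ at step $k$ if $\pi(i)$ is neither $i$ nor its partner in a couple.

**Lemma A.1 (One step).** Let $\varepsilon\le\varepsilon_0$ and $R\ge1$. The number of exceptional indices for $\hat\pi_k$, and each of $\|P_k-Q_k\|$, $\|B_k-Q_k\|$ and $\|\Pi_k-S_k\|$, has expectation at most $C_0n(\varepsilon^2R^{2d}+\varepsilon e^{-R^2/8})$.

**Proof of Theorem 2.1.** Multiplication on either side by a doubly stochastic matrix does not increase $\|\cdot\|$. Replacing factors one at a time and applying Lemma A.1 gives
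$$\frac1n\mathbb E\big[\|M-Q\|+\|B-Q\|+\|\Pi-S\|\big]\le C_0K\big(\varepsilon^2R^{2d}+\varepsilon e^{-R^2/8}\big).\tag{3}$$
The triangle inequality proves the theorem. The same bound holds for products over any interval, with its length in place of $K$. ∎

**Proof of Corollary 2.2.** For any output, its total weights under $B$ and $M$ differ by at most $\|B-M\|$. Maximizing with $B$ therefore loses at most $2\|B-M\|$. Apply (2) and Theorem 2.1, noting that $e^{-L^2/8}\le\varepsilon$ for $L\ge8$. ∎

### The encounter graph

From now on, assume (1) and define couples, $Q$ and $S$ using $R=R_\rho$. We first let $n\to\infty$ with $\rho$ fixed. The notation $o_\rho(1)$ denotes a quantity whose absolute value has a limit superior in $n$ that tends to zero as $\rho\to\infty$. The right side of (3) is $o_\rho(1)$. Constants $C$ may depend on $d,\varphi,s,\rho$ and on a fixed graph or test function. They never depend on $n$ or on the number $m$ of time blocks used below.

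A pair has a *contact* at step $k$ if $|Z_{k-1}|\le R$. For a pair with a contact in an interval $I$ of steps, set
$$\beta=\prod_{\text{contacts }k\in I}\tanh(\Delta_k/2),\qquad p=\frac{1+|\beta|}2,\qquad\sigma=\operatorname{sign}\beta.$$
Its *mark* is $(t^-,t^+,p,\sigma)$, where $t^-$ and $t^+$ are its first and last contact steps multiplied by $\delta/\tau$. The *encounter graph* on $[n]$ joins the pairs with a contact in $\{1,\dots,K\}$ and carries these marks. Define
$$\bar\nu_\rho(dp,+)=p\,\nu_\rho(dp),\qquad\bar\nu_\rho(dp,-)=(1-p)\,\nu_\rho(dp).$$

**Lemma A.2 (Two particles).** Let
$$\mu_N(\cdot)=\int\mathbb P_z\big(\text{a contact in steps }1,\dots,N,\ (p,\sigma)\in\cdot\,\big)\,dz.$$
If $N\delta/\tau\to t>0$, then $\varepsilon\mu_N\to t\bar\nu_\rho$ weakly. Moreover, $\sup_\rho\kappa_\rho<\infty$ and $\inf_\rho\nu_\rho([1/2,0.51))>0$.

Let $\bar V(N)$ be the total mass of $\mu_N$, and $|\nu_\rho|$ that of $\nu_\rho$. For $N$ as in the lemma,
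$$\varepsilon\bar V(N)\to t|\nu_\rho|,\qquad N^{-d/2}\bar V(N)\to0.\tag{4}$$
The second limit holds because $\varepsilon N^{d/2}\to\infty$.

Given the increments of a pair $e$, let $D_e(I)$ be the set of initial offsets producing a contact in $I$, and let $V_e(I)$ be its volume. Translation invariance gives $\mathbb EV_e(I)=\bar V(|I|)$.

Consider a tree on specified particles, with an interval $I_e$ for each edge. Integrating starting points from the leaves inward gives, for any vertex $a$ of the tree,
$$\mathbb P\big(\text{each }e\text{ has a contact in }I_e\mid x_a(0),\text{ all increments}\big)\le\prod_e\frac{C_0\varepsilon V_e(I_e)}n.\tag{5}$$

**Lemma A.3 (Contact volumes).** Suppose the endpoints of $I\subset\{1,\dots,K\}$, multiplied by $\delta/\tau$, converge to $t_0<t_1$. For a continuous function $g$ of the mark, put $\bar g=\int_{t_0}^{t_1}\int g(t,t,p,\sigma)\,d\bar\nu_\rho\,dt$. Then:

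(a) $\mathbb EV_e(I)^j\le j!\,\bar V(|I|)^j$ for every integer $j\ge1$.

(b) $\varepsilon\int_{D_e(I)}g(\operatorname{mark}(z))\,dz\to\bar g$ in $L^j$ for every finite $j$.

(c) $n\,\mathbb E[\mathbf 1\{1,2\text{ have a contact in }I\}\,g(\operatorname{mark})\mid x_1(\cdot)]-\varphi(X_1)\bar g\to0$ in $L^1$.

Define a random rooted tree $\mathcal T$ as follows. Draw $X$. Given $X$, the edges from each vertex to its children form an independent Poisson process of marks $(t,t,p,\sigma)$, $t\in[0,s]$, with intensity $\varphi(X)\,dt\,d\bar\nu_\rho$.

**Lemma A.4 (Local limit).** For every fixed $h$, the marked ball of radius $h$ around particle $1$ in the encounter graph converges in distribution to the corresponding ball in $\mathcal T$.

We record what this implies for the matrices. In $\mathcal T$, the expected number of descending, time-monotone paths of length $h$ from a vertex is at most $2C^h/h!$. Almost surely, every vertex therefore reaches only finitely many vertices by time-monotone paths.

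With probability arbitrarily close to one, a large fixed ball in the encounter graph is thus a tree, its contact intervals $[t^-,t^+]$ are disjoint, and its interior contains every time-monotone path from particle $1$. On this event, every contact along these paths is a couple. The nontrivial eigenvalue of a couple's block in $Q_k$ is $\tanh(\Delta_k/2)$. Hence the blocks belonging to one edge multiply to a single block with exchange probability $(1-\beta)/2$.

A row of $Q$ is therefore the law of a token that meets incident edges in time order. It crosses an edge with probability $1-p$ if $\sigma=+$, and with probability $p$ if $\sigma=-$. Under $S$, it crosses exactly the edges with $\sigma=-$. Columns are obtained by reversing time. The same description applies to products over subintervals, and to any fixed number of successive row and column explorations from particle $1$. All of these converge in distribution to their counterparts on $\mathcal T$.

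**Proof of Theorem 4.1.** *Existence of $\kappa$ and $F$.* There is nothing to prove for $d=2$. For $d\ge3$, $p_\rho$ decreases with $\rho$, and $\kappa_\rho=\int(1-p_\rho)\,d\Lambda$. Lemma A.2 shows that $\kappa_\rho$ increases to a positive finite limit.

For $\rho<\rho'$, drive both fragmentations by the same encounters with $|Z_0|\le\rho'$, allowing trivial splits when $p_\rho=1$. A split increases the $\ell_1$ distance between the mass vectors by at most $2(p_\rho-p_{\rho'})$ times the mass being split in the second process. The masses sum to one, so
$$|F_{\nu_\rho}(u)-F_{\nu_{\rho'}}(u)|\le2u(\kappa_{\rho'}-\kappa_\rho).$$
Thus $F$ exists.

*Iterated ML.* On $\mathcal T$, a token never returns after crossing an edge. Under $S$, it ends at the root exactly when the root has no edge with $\sigma=-$. Hence $\mathbb ES(1,1)\to\mathbb Ee^{-\kappa_\rho s\varphi(X)}$.

*The optimum.* Under $Q$, each vertex carrying mass sees an independent Poisson process of future edges. Each such edge leads to an empty vertex and splits the mass in proportions $p$ and $1-p$. Hence
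$$\mathbb E\max_jQ(1,j)\to\mathbb EF_{\nu_\rho}(s\varphi(X)).$$
Use (2), (3) and exchangeability, and let $\rho\to\infty$. This proves both formulas.

*The bijective optimum.* By (3), it suffices to show that $\mathbb EW(Q)$ converges for each fixed $\rho$. Fix $\theta\in(0,1)$. Replacing every entry of $Q$ by $(Q(i,j)-\theta)_+$ changes $W$ by at most $\theta$, and leaves at most $1/\theta$ nonzero entries in each row and column. By linear programming duality, the new value is
$$\frac1n\min_{a,b\in[0,1]^n}\Big\{\sum_ia_i+\sum_jb_j+\sum_{i,j}\big(Q(i,j)-\theta-a_i-b_j\big)_+\Big\}.$$
Replace $t_+$ by a convex $C^1$ function that vanishes for $t\le0$, has derivative in $[0,1]$, and differs from $t_+$ by at most $\theta^2$. This changes the value by at most $\theta$.

Every partial derivative of the expression in braces is now bounded by $1/\theta$. Run projected gradient descent from zero for $T=\lceil\theta^{-4}\rceil$ steps with step size $\theta/\sqrt T$. By the standard bound, the average iterate has normalized error at most $2/(\theta\sqrt T)\le2\theta$.

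The resulting value is an average over $i$ of a bounded continuous function of finitely many row and column explorations from $i$. Its expectation converges, and it is within $4\theta$ of $W(Q)$. Let $\theta\to0$. ∎

**Proof of Theorem 3.1.** Here $\kappa=2\pi$. In the rate-one halving process, let $H$ be the smallest number of splits undergone by any piece at time $r$. Conditioning on the first split shows that $u_k(r):=\mathbb P(H\ge k)$ satisfies
$$u_k(r)=\int_0^re^{-t}u_{k-1}(r-t)^2\,dt.$$
This is the stated differential equation, and $\mathbb E2^{-H}=f(r)$. Thus $F(u)=f(4\pi u)$, and Theorem 4.1 applies. ∎

**Proof of Theorem 3.2.** The ML formula follows from Theorem 3.1.

*Upper bound.* A piece chosen in proportion to its mass has undergone a Poisson$(r)$ number of splits. Bound the largest piece by $2^{-c_*r}$ plus the total mass of pieces with at most $c_*r$ splits. The Poisson Chernoff bound gives
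$$f(r)\le2^{-c_*r}+e^{-r}(e/c_*)^{c_*r}=2e^{-\gamma r}.$$

*Lower bound.* The expected number of pieces with exactly $k$ splits at time $\ell$ is $e^{-\ell}(2\ell)^k/k!$. Fix $c\in(c_*,1)$. By Stirling's formula, this exceeds $2$ when $\ell$ is large and $k=\lceil c\ell\rceil$. Fix such an $\ell$, and set $\theta=\frac34\,2^{-k}$ and $m=\lceil r/\ell\rceil$.

Divide the steps into $m$ nearly equal intervals, giving $Q=Q^{(1)}\cdots Q^{(m)}$. Define
$$G^{(b)}(i,j)=\mathbf 1\{Q^{(b)}(i,j)\ge\theta\},\qquad G=G^{(1)}\cdots G^{(m)}.$$
Then $Q\ge\theta^mG$ entrywise. In particular, the row sums $a_i$ and column sums $a'_j$ of the integer matrix $G$ are at most $\theta^{-m}$.

On the support of $G$, the weights $G(i,j)/(a_i+a'_j)$ form a fractional bipartite matching. Integrality of the matching polytope and Cauchy–Schwarz give
$$nW(Q)\ge\theta^m\sum_{i,j}\frac{G(i,j)}{a_i+a'_j}\ge\theta^m\frac{(\sum_ia_i)^2}{\sum_ia_i^2+\sum_j(a'_j)^2},$$
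where $0/0=0$.

Since $\theta$ is not a power of $1/2$, Lemma A.4 shows that $a_1$ and $a'_1$ both converge in law to the size $N_m$ of generation $m$ of a Galton–Watson process. Its offspring variable counts the pieces with at most $k$ splits at time $r/m$. This variable is at most $2^k$. Its mean is at least $3/2$ for large $r$, because $r/m\to\ell$.

The Galton–Watson variance formula now gives $\mathbb EN_m^2\le C_k(\mathbb EN_m)^2$, with $C_k$ independent of $r$. Jensen's inequality for the convex function $(x,y)\mapsto x^2/y$, together with (3), yields $A^{\rm bij}\ge\theta^m/(2C_k)$. Therefore
$$\liminf_{r\to\infty}\frac{\log A^{\rm bij}}r\ge\frac{\log\theta}\ell.$$
Let $\ell\to\infty$ and then $c\downarrow c_*$. ∎

**Proof of Theorem 4.3.** An ML switch longer than $R$ starts at an exceptional index. Each index is occupied by exactly one ML track at each time. Lemma A.1 therefore proves locality.

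Now take a tracker with delay $w=o(K)$. We analyze label $1$. The error bounds will not depend on the tracker or on the label. Let $J_k$ be the particle occupied by its track at time $k$. Fix a large $m$, and put
$$k_b=\lfloor bK/m\rfloor,\qquad E_b=\{J_{k_0}=\dots=J_{k_b}=1\}.$$

*Step 1: a lost particle is not recovered.* A track whose switches are at most $R$ moves only along contacts. By Lemma A.4 and the discussion after it, with probability $1-o(1)$ all such tracks from particle $1$ stay in a tree, and no edge at particle $1$ has contacts on both sides of any $k_b$.

If $J_{k_b}\ne1$, the only edge through which the track could return has already had its last contact. Hence
$$\mathbb P(J_K=1,\text{ all switches at most }R)\le\mathbb P(E_m)+o(1).\tag{6}$$

*Step 2: the loss in one block.* Let $\mathcal F_k$ be generated by the labeled paths up to time $k$ and the tracker's randomness. Put $a=k_{b-1}+w$ and $I=(a,k_b]$, so that $E_{b-1}\in\mathcal F_a$. Given $\mathcal F_a$ and all snapshots, the probability that $J_{k_b}=1$ is at most the largest entry in row $1$ of $\prod_{k\in I}P_k$. By (3), replacing this product by $\prod_{k\in I}Q_k$ costs $o_\rho(1)/m$ in expectation.

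Let $Y=\sum_j(1-p_{1j})$, where the sum is over the neighbors of $1$ during $I$ and the marks are computed in $I$. Let $T$ count ordered pairs $(j,l)$ of distinct other particles such that, during $I$, particle $j$ contacts $1$ and particle $l$ contacts $1$ or $j$. Then
$$\max_j\Big(\prod_{k\in I}Q_k\Big)(1,j)\le1-Y+T.$$
Indeed, if $T=0$, the component of $1$ has at most two vertices and equality holds. Otherwise $T$ is at least the degree of $1$, which is at least $Y$. By (4), (5) and Lemma A.3(a), $\mathbb ET\le C/m^2+o(1)$.

*Step 3: the past does not predict this loss.* We claim that
$$\mathbb E[Y\mid\mathcal F_a]-\kappa_\rho s\varphi(X_1)/m\to0\quad\text{in }L^1.\tag{7}$$
With $N=|I|$, the conditional expectation equals $\sum_{j\ne1}g(x_j(a)-x_1(a))$, where $g(z)=\mathbb E_z[(1-p)\mathbf 1\{\text{contact in }N\text{ steps}\}]$. Given the path of particle $1$ up to time $a$, the summands are independent. Their total conditional mean has the required limit by Lemma A.3(c). Their total conditional variance is at most $C\varepsilon\int g^2$.

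For $\theta\in(0,1)$, the Gaussian density bound at time $\lceil\theta N\rceil$ gives
$$g(z)\le\mathbb P_z(\text{contact in the first }\lceil\theta N\rceil\text{ steps})+C(\theta N)^{-d/2}\bar V(N).$$
Since $g\le1$ and $\int g\le\bar V(N)$, (4) implies $\limsup\varepsilon\int g^2\le C\theta$. Letting $\theta\to0$ proves (7).

Steps 2 and 3 show that
$$\mathbb P(E_b\mid X_1)\le\big(1-\kappa_\rho s\varphi(X_1)/m\big)\,\mathbb P(E_{b-1}\mid X_1)+e_b,$$
where $e_b\ge0$ and $\mathbb Ee_b\le C/m^2+o_\rho(1)/m+o(1)$. Iterating gives
$$\mathbb P(E_m)\le\mathbb Ee^{-\kappa_\rho s\varphi(X)}+C/m+o_\rho(1)+o(1).$$
Insert this in (6) and average over labels. Let $n\to\infty$, then $m\to\infty$, then $\rho\to\infty$. Locality removes the tracks with a longer switch. ∎

**Proof of Theorem 4.4.** *The tracker.* Compute the ML tracks, with endpoints $\hat y_i$, and the matrix $B$ of Algorithm 1 with parameter $L$. Fix a constant $\rho$, to be chosen below. Call $\{i,j\}$ *eligible* if the two tracks come within $R_\rho$ at some time before $K$, and
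$$B(i,\hat y_j)+B(j,\hat y_i)-B(i,\hat y_i)-B(j,\hat y_j)\ge1/20.$$
Choose a maximal family of disjoint eligible pairs. For each chosen pair, exchange the tails after the first such time. The output is one-to-one at every time.

The tracker is local. For any $\rho'$, a switch longer than $R_\rho+R_{\rho'}$ requires an ML switch longer than $R_{\rho'}$, and each ML switch affects only one output track.

Since $B$ is doubly stochastic, each label belongs to at most $40$ eligible pairs. The chosen family therefore contains at least a $1/80$ fraction of all eligible pairs. By Theorem 2.1, the improvement in accuracy is at least
$$\frac{\mathbb E\,\#\{\text{eligible pairs}\}}{1600\,n}-o(1).\tag{8}$$

*There are linearly many eligible pairs.* Call an edge *strong* if $p<0.51$ and $\sigma=+$. Call an ordered pair $(i,j)$ *good* if:

- there is a path $a,i,j,l$ of three strong edges in increasing time order, and
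- every other edge at $i$ or $j$ has $\sigma=+$, and the sum of $1-p$ over those edges is less than $0.01$.

A vertex can be the first member of at most one good pair, and the second member of at most one.

We show that the root of $\mathcal T$ is the first member of a good pair with probability at least some $c_1>0$ independent of $\rho$. By Lemma A.2, the $\bar\nu_\rho$-mass of strong marks is at least a constant $c_2>0$. By the Mecke formula for Poisson processes, the probability in question is at least $\mathbb E(c_2s\varphi(X))^3/6$ times a uniform lower bound for the probability of the second condition.

For $d=2$, it suffices that there be no other edges. For $d\ge3$, let $p_\infty=\lim_\rho p_\rho$. The sum in the second condition is stochastically dominated by $\sum(1-p_\infty)$ over a Poisson process of intensity $2s(\sup\varphi)\Lambda$. Since $\int(1-p_\infty)\,d\Lambda=\kappa<\infty$, we can choose $\theta>0$ such that the terms at most $\theta$ have expected sum below $0.005$. Their sum is then below $0.01$ with probability at least $1/2$. Independently, with positive probability there are no larger terms. Given values of $p$ with $\sum(1-p)<0.01$, all signs are positive with probability $\prod p>0.99$. This gives $c_1$.

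For a good pair, the token description yields
$$Q(i,i),\,Q(j,j)\le0.51^2,\qquad Q(j,i)\ge0.99\cdot0.49,\qquad Q(i,j)\ge0.99\cdot0.49/4.$$
Hence $Q(i,j)+Q(j,i)-Q(i,i)-Q(j,j)>0.08$. The tracks generated by the $S_k$ from $i$ and $j$ occupy $i$ and $j$ at their first contact, and again at time $K$. By Lemma A.4, the encounter graph has in expectation at least $(c_1-o(1))n$ good pairs with these properties.

Such a pair is eligible unless one of its ML tracks differs from its $S$-track, or the four relevant entries of $B$ and $Q$ differ in total by more than $0.03$. At most $\sum_k\|\Pi_k-S_k\|$ tracks differ, and $\|B-Q\|\le\|B-M\|+\|M-Q\|$. Lemma A.1 and (3) show that only $n\,o_\rho(1)$ good pairs are lost in expectation. Choose $\rho$ so that at least $c_1n/2$ remain for large $n$, and apply (8). ∎

## Appendix B: Proofs of the Lemmas

**Proof of Lemma A.1.** For a cycle $c$, put $\Delta_c=H_k(c)-H_k(\mathrm{id})$. Costs relative to the identity add over disjoint cycles. Deleting $c$ from a permutation is injective, so the posterior probability of containing $c$ is at most $\min(1,e^{-\Delta_c})\le e^{-\Delta_c/2}$. If $\hat\pi_k$ contains $c$, then $\Delta_c\le0$, so its indicator satisfies the same bound. A Gaussian integral gives
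$$\mathbb E\big[e^{-\Delta_c/2}\mid x(k-1)\big]=\prod_{i\in c}\exp\big(-|x_i(k-1)-x_{c(i)}(k-1)|^2/8\big).$$

For either a posterior sample or $\hat\pi_k$, an exceptional index falls into one of three cases.

- It lies in a cycle of length $\ell\ge3$. Drop one factor from the product and integrate the other $\ell-1$ positions. Summing over cycles through the index gives at most $\sum_{\ell\ge3}(C_0\varepsilon)^{\ell-1}=O(\varepsilon^2)$.
- It is transposed with a particle farther than $R$. This has probability at most $C_0\varepsilon\int_{|z|>R}e^{-|z|^2/4}dz=O(\varepsilon e^{-R^2/8})$.
- It is transposed with a particle within $R$, and a third particle is within $R$ of one of the two. This has probability $O(\varepsilon^2R^{2d})$.

Partition the indices into couples and singletons. Conditional on a posterior permutation preserving a part, its law on that part is given by $Q_k$. Each corresponding row of $P_k-Q_k$ therefore has norm at most twice the posterior probability that the part contains an exceptional index. Thus $\|P_k-Q_k\|$ is at most four times the posterior mean number of exceptional indices.

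If $\hat\pi_k$ preserves a part, then on its rows $\Pi_k=S_k$ and $B_k=Q_k$. Each of the other two norms is therefore at most four times the number of exceptional indices for $\hat\pi_k$. ∎

**Proof of Lemma A.2.** *Signs.* Under $\int\mathbb P_z\,dz$, the density of $(Z_0,\dots,Z_N)$ is a function of the norms $|Z_k|$ multiplied by $\exp(\sum_k\Delta_k/2)$. Given each $Z_k$ up to sign, the signs of the $\Delta_k$ are therefore independent, with means $\tanh(|\Delta_k|/2)$. Contacts and $p$ are determined by this conditioning. Hence
$$\mu_N(dp,-)=(1-p)\,\mu_N(dp,\{+,-\}),$$
and it suffices to find the limit of the marginal in $p$.

*The case $d\ge3$.* Decompose according to the time $k\in\{0,\dots,N-1\}$ at which $|Z_k|$ is smallest. Under $\int\mathbb P_z\,dz$, the position $Z_k$ has Lebesgue measure as its distribution, and the forward and backward increments are independent Gaussian vectors. After shifting $k$ to zero, the $k$th term is the integral defining $\nu_\rho$, restricted to a finite time window.

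By transience, there are almost surely finitely many contacts. Dominated convergence on $\{|z|\le\rho\}$ shows that this term tends to $\nu_\rho$ as $k$ and $N-k$ both tend to infinity. Averaging over $k$ and using $\varepsilon N\to t$ proves the limit.

A negative $\sigma$ requires some $\Delta_k<0$. The union bound gives $\kappa_\rho\le\int\mathbb P_z(\Delta_1<0)\,dz<\infty$, uniformly in $\rho$. Finally, the event $|Z_0|<0.1<|Z_1|<0.2$ has positive $\Lambda$-measure by transience. On it, $p_\rho<0.51$ for every $\rho\ge1$.

*The case $d=2$.* Spitzer's theorem [Spi64] states that the expected area of the unit neighborhood of a standard planar Brownian path on $[0,T]$ is $(2\pi+o(1))T/\log T$ as $T\to\infty$.

Interpolate $Z$ by Brownian motion with covariance $2I_2$ per step. Brownian scaling gives
$$\bar V(N)\le(4\pi+o(1))\frac N{\log(N/R^2)}=\frac{4\pi t+o(1)}\varepsilon.$$
For any fixed $J$, the event that this Brownian motion hits the unit disc by time $N-J-1$ also has mass $(4\pi t+o(1))/\varepsilon$ under $\int\mathbb P_z\,dz$. Given the past at the hitting time, its position at the next integer time is Gaussian, with mean of norm at most $1$ and covariance at most $2I_2$. These laws are tight.

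Fix $\theta\in(0,1)$. By recurrence, the walk almost surely has two consecutive positions of norm at most $\theta$. The waiting time is tight uniformly over starting points in a compact set: use a finite $\theta/2$-net and apply the same statement with radius $\theta/2$.

For large fixed $J$, such a step therefore occurs within the next $J$ steps with conditional probability at least $1-\theta$. It is a contact and forces $|\beta|\le\theta$. Consequently,
$$\liminf\ \varepsilon\mu_N\{p\le1/2+\theta\}\ge4\pi t(1-\theta).$$
Together with the upper bound on the total mass, this proves convergence. The last two assertions of the lemma are immediate for $d=2$. ∎

**Proof of Lemma A.3.** (a) Write $V_e(I)^j$ as an integral over $j$ offsets, and order their first contact times, at a cost of $j!$. By the strong Markov property at the next-to-last hitting time, integration over the last offset contributes at most $\bar V(|I|)$. Induct on $j$.

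(b) Split $I$ into $m$ nearly equal blocks $I_b$. By (4),
$$\varepsilon\,\mathbb E\Big[\sum_bV_e(I_b)-V_e(I)\Big]\to0.$$
Offsets with contacts in two or more blocks thus contribute $o(1)$ in $L^1$, even when counted with multiplicity. For every other offset, the mark equals the mark computed in its single block.

Replace both time coordinates by the limiting rescaled right endpoint of that block. By uniform continuity, the resulting $L^1$ error vanishes as $n\to\infty$ and then $m\to\infty$. By translation invariance, the $m$ block integrals depend on disjoint sets of increments, so they are independent. Their means converge by Lemma A.2, and their total variance is at most $C/m+o(1)$ by (a). The limiting means form a Riemann sum for $\bar g$. This proves $L^1$ convergence, and (a) extends it to every finite moment.

(c) The first term is the conditional expectation, given $x_1(\cdot)$, of
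$$\varepsilon\int_{D_{12}(I)}g(\operatorname{mark}(z))\,\varphi(X_1+\sqrt\delta z)\,dz.$$
Every $z\in D_{12}(I)$ has norm at most $R$ plus the maximal relative displacement. Since $\delta K\to0$ and $R\sqrt\delta\to0$, the supremum of $\sqrt\delta|z|$ tends to zero in probability. Almost everywhere continuity of $\varphi$ and (b) show that the display minus $\varphi(X_1)\bar g$ tends to zero in probability. Part (a) gives uniform integrability, and conditional expectation preserves $L^1$ convergence. ∎

**Proof of Lemma A.4.** *Step 1: short cycles are negligible.* For fixed $\ell\ge3$, we claim that
$$n^{\ell-1}\,\mathbb P(1,2,\dots,\ell\text{ form a cycle in this order})\to0.\tag{9}$$
Split the steps into $m$ nearly equal blocks. Sum over a block $b$ containing a contact of $\{1,2\}$ and a block $b'$ containing a contact of $\{1,\ell\}$.

If $|b-b'|\le1$, drop the edge $\{2,3\}$. By (4), (5), Lemma A.3(a) and Hölder's inequality, each such choice contributes at most $C/m^2+o(1)$ to (9). There are at most $3m$ choices.

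Otherwise, by symmetry, suppose $b'\ge b+2$. Condition on the paths of particles $2,\dots,\ell$. At the start of block $b$, particle $1$ has density at most $C_0\varepsilon/n$. Given its path through that block, its density at the start of block $b'$ is at most $C(K/m)^{-d/2}$. The conditional probability of the two contacts is therefore at most
$$C\,\frac\varepsilon n\,(K/m)^{-d/2}\ \mathbb E[V_{12}(I_b)\mid x_2(\cdot)]\ \mathbb E[V_{1\ell}(I_{b'})\mid x_\ell(\cdot)].$$
This bound depends only on increments. Apply (5) to the path $2,\dots,\ell$, followed by Hölder's inequality. The contribution to (9) is at most $C(K/m)^{-d/2}\bar V(K)$, which tends to zero by (4). Let $n\to\infty$ and then $m\to\infty$ to obtain (9).

Let $U=n^{\ell-1}\mathbb P(\text{the cycle is present}\mid\text{increments})$. Dropping one edge and using (5) shows that all its moments are bounded. By (9), $U\to0$ in $L^2$. Integrating out attached trees and applying Cauchy–Schwarz gives, for every fixed connected graph on $v$ vertices that contains a cycle,
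$$n^{v-1}\,\mathbb P(\text{all its edges are present})\to0.\tag{10}$$

*Step 2: a lower bound for each tree.* Order the children of each vertex by their labels. Fix an ordered tree $T$ of depth at most $h$ on $\{1,\dots,v\}$, rooted at $1$. Let $c_a$ be the number of children of $a$. Call vertices of depth less than $h$ *interior*, and let $v_0$ be their number. Fix continuous functions $0\le g_e\le1$ of the edge marks, and define the finite measure
$$\Gamma_n(\cdot)=n^{v-1}\,\mathbb P(\,\cdot\,,\ \text{all edges of }T\text{ are present}).$$

Let $\zeta$ be the conditional probability, given the $v$ paths, that one further particle is adjacent to an interior vertex. Counting the admissible labelings of $T$ gives
$$\mathbb E\Big[\mathbf 1\{\text{the ball has shape }T\}\prod_eg_e\Big]=\frac{1+o(1)}{\prod_ac_a!}\int\mathbf 1\{\text{no extra edge within }[v]\}\,(1-\zeta)^{n-v}\prod_eg_e\ d\Gamma_n.\tag{11}$$
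By (10), the indicator on the right can be removed at a cost of $o(1)$.

By (5) and Lemma A.3(a), $\Gamma_n$ has bounded mass. The same bounds and Cauchy–Schwarz show that an event of vanishing probability, depending only on the increments and one starting point, has vanishing $\Gamma_n$-measure. Hence Lemma A.3(c) holds in $\Gamma_n$-measure at each vertex. Also, $\varphi(X_a)-\varphi(X_1)\to0$ in $\Gamma_n$-measure, by the displacement bound in the proof of that lemma. The union bound now gives
$$n\zeta\le v_0s|\nu_\rho|\varphi(X_1)+o(1)\quad\text{in }\Gamma_n\text{-measure}.$$

Change variables from the starting points to $X_1$ and the initial offsets along the edges. After replacing each $\varphi(X_a)$ by $\varphi(X_1)$, the integral over offsets factors across edges. Lemma A.3(b) shows that the limit inferior of (11) is at least
$$\frac1{\prod_ac_a!}\ \mathbb E\Big[\varphi(X)^{v-1}e^{-v_0s|\nu_\rho|\varphi(X)}\Big]\prod_e\bar g_e.$$
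This is exactly the corresponding expectation for $\mathcal T$.

*Step 3: the lower bounds are limits.* With all $g_e=1$, these lower bounds sum to one over the countably many shapes $T$. The probability of each shape therefore converges. For general $g_e$, expand $1=\prod_e(g_e+(1-g_e))$. Every term satisfies its lower bound, and their sum converges to the sum of those bounds. Thus every term converges. Products of continuous functions determine weak convergence on the compact mark space, which proves the lemma. ∎
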